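\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\SMG}{\textsc{SMG}}

\begin{document}
\title{Existence theorems for stable matching with general preferences and quotas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
When preferences are arbitrary binary relations, a stable marriage need not exist, and deciding existence is NP-complete. We study how much stability can be guaranteed when agents may take several partners.

Consider a two-sided market in which each agent has a quota and a complete, possibly cyclic, relation on at most $n$ potential partners. We prove that there is a matching within the quotas in which every absent pair has a member whose quota $q$ is filled, and who likes $q/2-O(\sqrt{q\log n})$ of its partners at least as much as the other member. For $\ln n\le q\le n^{1/3}$ this is optimal up to the constant in the second term. If the relations aggregate a bounded number of rankings, the second term can be made independent of the size of the market.

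Next, let the men have strict lists and at most one partner each. Suppose that for each woman, every set of men has a dominating subset of size at most $\gamma$. We show that $\gamma^2+\gamma$ seats per woman suffice for every man she turns away to be beaten by a man she holds. A version of this theorem holds for arbitrary choice functions of size at most $\gamma$, and there the bound is tight up to a factor $O(\log\gamma)$.

Finally, suppose that all agents may join several coalitions, each of size at most $k$, and that all of them satisfy the same domination condition. Given an oracle for the dominating sets, we find in polynomial time a stable outcome with fewer than $(2k-1)\gamma$ coalitions per agent.
\end{abstract}

\section{Introduction}

Gale and Shapley \cite{GS} proved that a two-sided market has a stable matching whenever each agent ranks its potential partners in a list. Their theorem covers both marriage, where everyone has one partner, and college admissions, where some agents have larger quotas. It makes no assumption on the size of the market or on how the lists of different agents are related.

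It does assume that each agent's comparisons are transitive. This can fail as soon as an agent weighs several criteria: someone who prefers whichever of two candidates is better in two out of three respects may have cyclic preferences, as May observed experimentally \cite{May}. Farczadi, Georgiou and K\"onemann \cite{FGK} therefore introduced Stable Marriage with General Preferences (\SMG). In their model the men have strict lists and each woman has an arbitrary binary relation on the men. They showed that solutions may fail to exist, that deciding existence is \textsc{NP}-complete, and that the decision is polynomial for asymmetric relations. This leaves the model without a counterpart of the existence theorem of Gale and Shapley. Our aim is to supply one.

Say that $b'$ \emph{beats} $b$ for a woman if she likes $b'$ at least as much as $b$. In \SMG, she may turn away a suitor only if the man she holds beats him. If three suitors form a cycle then none of them will do on his own, but any two together beat the third. For a woman in isolation, then, a second seat removes the difficulty. It is less clear what extra seats achieve in a market. A man who is superfluous in one pool of suitors may be needed in a larger pool to beat a newcomer, so rejections cannot be final, as they are in deferred acceptance. Recalling him takes him from another woman, who may need several men to replace him.

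We show that these interactions can be controlled. Call an outcome \emph{stable} if every absent pair has a member holding some partner who beats the other member. For one-to-one matchings this is the definition of \cite{FGK}. We bound the number of seats needed for stability in terms of properties of the individual relations. When quotas are large we can ask for more, namely that a rejected candidate be beaten by a large fraction of those accepted, and we determine the best possible fraction.

\medskip
\noindent\textbf{Contributions.} Our first result allows arbitrary relations on both sides and leaves all quotas unchanged. For an agent $v$, let $\alpha_v$ be the largest number of pairwise incomparable partners, so that $\alpha_v=1$ for a complete relation such as a tournament. Let $d_v$ be the dimension of the relation, defined in Section \ref{sec:par}. It is at most $r+1$ for a relation determined by $r$ rankings.

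\begin{theorem}\label{thm1}
There is an absolute constant $K$ with the following property. Consider a two-sided market in which every agent $v$ has a positive integer quota $q_v$ and an arbitrary relation on at most $n$ acceptable partners. Then there is a matching within the quotas such that every acceptable pair outside it has a member $v$ with exactly $q_v$ partners, at least $\rho_v$ of whom beat the other member. Here $\rho_v=q_v$ if the relation of $v$ is complete and transitive, and otherwise
\[
\rho_v=\frac{q_v}{2\alpha_v}-K\sqrt{q_v\,\min\{\ln(2n),\ d_v\ln(2q_v)\}} .
\]
\end{theorem}

When all relations are linear orders, this is the many-to-many form of the Gale--Shapley theorem. For an intransitive agent with a small quota, $\rho_v$ can be negative. For large quotas we obtain the following.

\begin{corollary}\label{cor1}
There is an absolute constant $K'$ with the following property. Let $0<\varepsilon<1/2$. Suppose that all relations in a two-sided market are complete, and that each intransitive agent $v$ either has $q_v\ge K'\varepsilon^{-2}\ln(2n)$, or has a relation determined by $r$ rankings and $q_v\ge K'r\varepsilon^{-2}\ln(2r/\varepsilon)$. Then the matching of Theorem \ref{thm1} is stable, and $\rho_v\ge(1/2-\varepsilon)q_v$ for all $v$.
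\end{corollary}

The second condition does not involve the size of the market. We also show that the coefficient $1/(2\alpha_v)$ is best possible, and that for tournaments with $\ln n\le q\le n^{1/3}$ the optimal guarantee is $q/2-\Theta(\sqrt{q\ln n})$. The examples have only one woman. In this sense a whole market can be given the same worst-case guarantee as a single agent choosing alone.

We then return to \SMG\ and ask exactly which preferences can be handled with a bounded number of seats. An \emph{assignment} gives each man at most one woman. For a relation $\Rcal$, let $\gamma(\Rcal)$ be the least $\gamma\ge1$ such that every set $X$ of candidates contains at most $\gamma$ members who together beat all the others in $X$. Our argument applies to any rule by which a woman selects a few men from a pool. We call an assignment \emph{justified} if each woman holds, possibly among others, the men she would select from some pool that contains all the men she turns away.

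\begin{theorem}\label{thm2}
Suppose that the men have strict, possibly incomplete, preference lists.
\begin{enumerate}
\item[(i)] If $\gamma(\Rcal_c)\le\gamma$ for every woman $c$, then there is a stable assignment in which each woman receives at most $\gamma^2+\gamma$ men.
\item[(ii)] If every woman has an arbitrary choice function that never selects more than $\gamma$ men, then there is a justified assignment in which each woman receives at most $\gamma^2+\gamma$ men.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor2}
Let $\Kcal$ be a class of relations closed under restriction to subsets. The \SMG\ instances with women's relations in $\Kcal$ admit stable assignments with a uniformly bounded number of men per woman if and only if $\gamma$ is bounded on $\Kcal$.
\end{corollary}

Majority comparisons over three rankings, as in May's example, have $\gamma\le3$ \cite{ABKKW}. Hence twelve seats suffice for them in a market of any size. The parameter $\gamma$ is also bounded for complete relations that are unions of a bounded number of transitive relations \cite{BLT}. In part (ii) the quadratic growth is essentially unavoidable.

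\begin{theorem}\label{thm3}
For every sufficiently large $\gamma$ there is an instance as in Theorem \ref{thm2}(ii) in which every justified assignment gives some woman $\Omega(\gamma^2/\log\gamma)$ men. The instance has two women, each of whom chooses according to a strict ranking of sets of men.
\end{theorem}

This lower bound concerns choice functions only. For binary relations we know only that the right number of seats lies between $\gamma$ and $\gamma^2+\gamma$.

Theorems \ref{thm1} and \ref{thm2} use Brouwer's fixed point theorem, and we do not obtain efficient algorithms for them. Our last result gives an efficient algorithm and a bound linear in $\gamma$, provided that every agent may take extra partners. It applies to any number of sides.

\begin{theorem}\label{thm4}
Consider a market whose coalitions are listed explicitly and have size at most $k$, where $k\ge2$. Suppose that every agent has a choice function selecting at most $\gamma$ coalitions. Given oracle access to these functions, one can find in polynomial time a justified set of coalitions in which each agent occurs at most $(2k-1)\gamma-1$ times. In particular, if all agents have relations with $\gamma(\Rcal_v)\le\gamma$, then a stable set with this bound exists, and for fixed $\gamma$ it can be found in polynomial time.
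\end{theorem}

Theorem \ref{thm1} is proved in Section \ref{sec:exact}, Theorems \ref{thm2} and \ref{thm3} in Section \ref{sec:smg}, and Theorem \ref{thm4} in Section \ref{sec:alg}.

\medskip
\noindent\textbf{Related work.} After \cite{FGK}, the complexity of one-to-one matching with pairwise preferences was studied by Aziz et al.\ \cite{Aziz} and classified for six types of relations by Cseh and Juhos \cite{CJ}. The latter show that acyclic strict preferences always admit a weakly stable matching, and that cycles on one side already make the decision \textsc{NP}-complete. The other question considered in \cite{FGK}, whether cyclic three-dimensional stable matchings always exist, was answered negatively by Lam and Plaxton \cite{LP}. We are not aware of an earlier existence theorem for matchings with quotas under arbitrary cyclic relations.

For a single tournament, there is a lottery on the candidates that beats each candidate with probability at least $1/2$ \cite{FR}. For a general relation the corresponding bound is $1/(2\alpha)$ \cite{HLNT}. Alon et al.\ \cite{ABKKW} combined such lotteries with VC-dimension to find small dominating sets in majority tournaments. Theorem \ref{thm1} achieves guarantees of this kind for all agents at once, although they compete for partners.

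Rounding a fractional stable solution, such as that of Aharoni and Fleiner \cite{AF}, is the approach taken by Nguyen and Vohra \cite{NV} for couples. Cs\'aji \cite{Csaji} uses it to show that for transitive preferences over coalitions of size $k$, changing each quota by at most $k-1$ restores stability. For such preferences his conclusion is stronger than that of Theorem \ref{thm4}, but for $k\ge3$ his method needs a solution of Scarf's lemma. Che, Kim and Kojima \cite{CKK} use a fixed point on the pools available to firms to prove existence without substitutability, for a continuum of workers and continuous choice. Our Lemma \ref{lem:offers} is in the same spirit. Closest in motivation is the work of Song, Nguyen and Lin \cite{SNL}, who find approximately stable matchings for schools that use several rankings. Their notion counts the evaluators who place an applicant high within the admitted class. Ours counts the admitted applicants who win a pairwise comparison, and needs no underlying rankings. We credit the rounding techniques where they are used.

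\section{Definitions and notation}

For a vector $x$ and a set $S$ of coordinates we write $x(S)=\sum_{e\in S}x_e$, and $x_S$ for the restriction of $x$ to $S$. Norms are Euclidean. We write $[t]_0^\ell$ for the point of the interval $[0,\ell]$ nearest to $t$. Both fixed point arguments use the following observation:
\begin{equation}\label{clamp}
\text{if } t=[t+s]_0^\ell, \text{ then } t>0 \text{ implies } s\ge0, \text{ and } t<\ell \text{ implies } s\le0 .
\end{equation}

\subsection{Markets with general preferences}

A \emph{market} consists of a finite set $V$ of agents and a set $E$ of non-empty subsets of $V$, called \emph{coalitions}. We let $\delta(v)$ be the set of coalitions containing $v$, and let $n\ge1$ be an upper bound on all $|\delta(v)|$. For $N\subseteq E$ we put $N(v)=N\cap\delta(v)$. The market is \emph{two-sided} if $V$ is divided into men $B$ and women $C$, and each coalition is a pair consisting of a man and a woman. In that case we often identify a pair in $\delta(v)$ with its other member. A \emph{matching within the quotas} is a set $N\subseteq E$ with $|N(v)|\le q_v$ for all $v$. An \emph{assignment} is a set $N\subseteq E$ with $|N(b)|\le1$ for all $b\in B$.

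Each agent $v$ has a binary relation $\Rcal_v$ on $\delta(v)$. If $(f,e)\in\Rcal_v$ we say that $f$ \emph{beats} $e$ at $v$. We take all relations to be reflexive, which has no effect on stability, and set
\[
D_v(e)=\{f\in\delta(v):(f,e)\in\Rcal_v\}.
\]
Thus $e\in D_v(e)$. A set $N\subseteq E$ is \emph{stable} if every $e\in E\setminus N$ has a member $v$ with $N(v)\cap D_v(e)\ne\emptyset$.

An instance of \SMG\ is a two-sided market with equally many men and women, in which all pairs are acceptable and the men's relations are linear orders. A stable assignment in such an instance leaves no man single, since otherwise every woman would have to hold one of the other men.

\subsection{Three parameters of a relation}\label{sec:par}

Two distinct elements are \emph{incomparable} if neither beats the other, and a relation is \emph{complete} if it has no such pair. We let $\alpha_v$ be the largest size of a pairwise incomparable subset of $\delta(v)$. Agents with $\delta(v)=\emptyset$ are ignored throughout.

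A set $S\subseteq X$ \emph{dominates} $X$ if every element of $X$ is beaten by an element of $S$. Thus $\gamma(\Rcal_v)$ is the least positive integer $\gamma$ such that every $X\subseteq\delta(v)$ has a dominating subset of size at most $\gamma$. The letter $\gamma$ always denotes a positive integer.

The \emph{traces} of $\Rcal_v$ on a set $J$ are the sets $D_v(e)\cap J$ for $e\in\delta(v)$. The \emph{dimension} $d_v$ is the least positive integer $d$ such that, for all $m$, there are at most $(m+1)^d$ traces on any set of size $m$. By Sauer's lemma \cite{Sauer}, $d_v$ is at most the VC-dimension of the sets $D_v(e)$ whenever the latter is positive. The number of traces on a set of size $m$ is at most
\[
\pi_v(m)=\min\{n,\ (m+1)^{d_v}\}.
\]

A relation is \emph{determined by $r$ rankings} if there are $r$ linear orders such that, for $f\ne e$, whether $f$ beats $e$ depends only on which of the orders place $f$ above $e$. Majority and weighted majority comparisons are examples. For $e\notin J$, the trace $D_v(e)\cap J$ is then fixed by the position of $e$ relative to $J$ in each order. So there are at most $(m+1)^r+m\le(m+1)^{r+1}$ traces on a set of size $m$, and $d_v\le r+1$.

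\subsection{Choice functions}\label{sec:choice}

A \emph{choice function} for $v$ maps each $X\subseteq\delta(v)$ to a subset $\Ch_v(X)\subseteq X$. We assume neither substitutability nor any consistency condition. A set $N\subseteq E$ is \emph{justified} if there are pools $X_v\subseteq\delta(v)$ such that
\[
\Ch_v(X_v)\subseteq N\ \text{ for all } v\in V,\qquad\text{and}\qquad E\setminus N\subseteq\bigcup_{v\in V}X_v .
\]
Suppose that $\Ch_v(X)$ is always a smallest dominating subset of $X$. Then a justified set is stable, because each $e\in X_v$ is beaten by a member of $\Ch_v(X_v)$. For fixed $\gamma$ such a subset can be found in polynomial time by exhaustive search. It is therefore enough to prove Theorems \ref{thm2} and \ref{thm4} for choice functions.

A man with a strict list chooses the best element of any non-empty pool. Given an assignment $N$, call $b$ a \emph{suitor} of $c$ if $c$ is on his list and he is single or strictly prefers $c$ to his partner. The pool of $b$ can contain exactly those pairs that he ranks no higher than his own pair, and it must be empty if he is single. Hence $N$ is justified if and only if each woman $c$ has a pool $X_c$ that contains all her suitors and satisfies $\Ch_c(X_c)\subseteq N(c)$.

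If $c$ chooses by a ranking of teams, this implies that $\Ch_c(X_c)$ is the best team that she can form from its own members and her suitors. The other men in $N(c)$ occupy extra seats, and teams that use them need not be considered. This is the sense in which justified assignments relax the usual stability notion for choice functions.

\section{Results for fixed quotas (Proof of Theorem \ref{thm1})}\label{sec:exact}

We first find a fractional matching with the required guarantee and no error term. We then round it so that filled quotas stay filled and the error at an agent depends on that agent alone.

\subsection{A fractional solution}

We use the theorem of Motzkin and Straus \cite{MS}. It states that if a graph has no clique of size greater than $\alpha$, and its vertices have non-negative weights $x_f$ with total $q$, then the sum of $x_fx_g$ over its edges $\{f,g\}$ is at most $(1-1/\alpha)q^2/2$.

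\begin{lemma}\label{lem:frac}
There is $x\in[0,1]^E$ with $x(\delta(v))\le q_v$ for all $v$, such that every $e$ with $x_e<1$ has a member $v$ satisfying
\[
x(\delta(v))=q_v\qquad\text{and}\qquad x(D_v(e))\ge\frac{q_v}{2\alpha_v}.
\]
If $\Rcal_v$ is complete and transitive, then this member satisfies $x(D_v(e))=q_v$.
\end{lemma}

\begin{proof}
Give each agent a level $L_v$. Consider the continuous map of $[0,1]^E\times[0,n+1]^V$ into itself defined by
\[
x_e\mapsto\Big[x_e+\min_{v\in e}\big(L_v-x(D_v(e))\big)\Big]_0^1,\qquad
L_v\mapsto\big[L_v+q_v-x(\delta(v))\big]_0^{n+1}.
\]
By Brouwer's theorem it has a fixed point $(x,L)$. By \eqref{clamp},
\begin{enumerate}
\item[(a)] if $x_e>0$ then $x(D_v(e))\le L_v$ for all $v\in e$;
\item[(b)] if $x_e<1$ then $x(D_v(e))\ge L_v$ for some $v\in e$;
\item[(c)] if $L_v>0$ then $x(\delta(v))\le q_v$;
\item[(d)] if $L_v<n+1$ then $x(\delta(v))\ge q_v$.
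\end{enumerate}
If $L_v=0$, then (a) and $e\in D_v(e)$ give $x(\delta(v))=0$, contradicting (d). So all levels are positive, and (c) shows that $x$ respects the quotas.

Let $x_e<1$ and take $v$ as in (b). Then $L_v\le x(D_v(e))\le n$, so $x(\delta(v))=q_v$ by (d). It remains to bound $L_v$ from below. Let $P$ be the sum of $x_fx_g$ over the unordered pairs of distinct comparable elements of $\delta(v)$. The Motzkin--Straus theorem, applied to the graph of incomparable pairs, gives $\sum_{f\in\delta(v)}x_f^2+2P\ge q_v^2/\alpha_v$. Using (a) we get
\[
q_vL_v\ \ge\sum_{f\in\delta(v)}x_f\,x(D_v(f))\ \ge\sum_{f\in\delta(v)}x_f^2+P\ \ge\ \frac{q_v^2}{2\alpha_v}.
\]
Hence $x(D_v(e))\ge L_v\ge q_v/(2\alpha_v)$.

If $\Rcal_v$ is complete and transitive, let $f$ be a least preferred element of $\delta(v)$ among those with $x_f>0$. Then $q_v=x(D_v(f))\le L_v\le x(D_v(e))\le q_v$. \qed
\end{proof}

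\subsection{Rounding}

Put $h_v=\min\{\ln(2n),d_v\ln(2q_v)\}$, and note that $h_v\ge\ln2$.

\begin{lemma}\label{lem:round}
In a two-sided market, let $x\in[0,1]^E$ satisfy $x(\delta(v))\le q_v$ for all $v$. Then there is $z\in\{0,1\}^E$ such that
\begin{enumerate}
\item[(i)] $z_e=x_e$ whenever $x_e\in\{0,1\}$;
\item[(ii)] $z(\delta(v))\le q_v$ for all $v$, with equality whenever $x(\delta(v))=q_v$;
\item[(iii)] $|z(D_v(e))-x(D_v(e))|\le K\sqrt{q_vh_v}$ for all $v$ and all $e\in\delta(v)$, where $K$ is an absolute constant.
\end{enumerate}
\end{lemma}

Dependent randomized rounding \cite{GKPS} followed by a union bound would give an error that grows with the number of agents. We instead move $x$ deterministically. The degree constraints leave room for an agent with $m$ fractional edges to impose about $m/2$ further linear conditions on each move. Bansal \cite{Bansal} uses slack of this kind to obtain concentration in iterated rounding. Here each agent spends it on its own copy of an exponential potential, which is controlled as in the discrepancy algorithm of Levy, Ramadas and Rothvoss \cite{LRR}.

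\begin{proof}
We regard the market as a bipartite graph and first make all weighted degrees integral. Add one new man and one new woman. Join each old agent $v$ to the new agent on the other side by an edge of weight $\lceil x(\delta(v))\rceil-x(\delta(v))$. The weighted degrees of the two new agents are both congruent to $-x(E)$ modulo $1$, so one edge between them, with a weight in $[0,1)$, makes both integral. Old agents still have weighted degree at most $q_v$. The new edges lie in none of the sets $D_v(e)$, so the bounds $\pi_v$ on the number of traces remain valid.

Call an edge \emph{floating} if its weight lies strictly between $0$ and $1$. We change the floating edges in small steps that preserve all weighted degrees, until none is left. Deleting the new edges then gives a vector $z$ satisfying (i) and (ii). In the rest of the proof $x$ denotes the current vector, and $m_v$ is the current number of floating edges at $v$. Since weighted degrees are integral, $m_v\ne1$.

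\smallskip
\emph{Epochs.} Each old agent $v$ divides the process into its own epochs. Whenever $v$ is not in an epoch and $m_v\ge24$, it starts one. It records the set $J$ of its floating edges, their number $M=|J|$, and the current vector $x^0$. The epoch ends as soon as $m_v\le M/2$. For this epoch define
\[
\beta=\min\Big\{1,\frac{16q_v}{M}\Big\},\qquad W=M\beta^2,\qquad
\lambda=\sqrt{\frac{\ln(2\pi_v(M))}{16W}} .
\]
An edge $f\in J$ is \emph{heavy} at $v$ if currently $x_f\ge\beta$. At most $M/16$ floating edges are heavy at $v$: there are none if $\beta=1$, and at most $q_v/\beta$ otherwise.

Let $\Acal\subseteq\mathbb{R}^J$ consist of the incidence vectors of the traces on $J$ and their negatives, so that $|\Acal|\le2\pi_v(M)$. At the current point put
\[
w_a=\exp\big(\lambda\langle a,x_J-x^0_J\rangle\big),\qquad
\Phi=\sum_{a\in\Acal}w_a,\qquad H=\sum_{a\in\Acal}w_a\,aa^{T}.
\]
The matrix $H$ is positive semidefinite and its eigenvalues sum to at most $M\Phi$. So at most $M/16$ of them, counted with multiplicity, exceed $16\Phi$.

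\smallskip
\emph{Choosing a direction.} Suppose that some edge is floating. We look for a non-zero vector $y$ supported on the floating edges. Every agent $v$ with $m_v>0$ requires that $y$ sums to zero over its edges. An agent in an epoch also requires that
\begin{enumerate}
\item[(1)] $y$ vanishes on the floating edges that are heavy at $v$;
\item[(2)] $y_J$ is orthogonal to the eigenvectors of $H$ with eigenvalue greater than $16\Phi$;
\item[(3)] $y_J$ is orthogonal to $\sum_{a}w_aa$ and to $x_J$.
\end{enumerate}
An agent in an epoch imposes at most $M/8+3\le M/4<m_v/2$ homogeneous linear equations. Any other agent with $m_v>0$ imposes one equation, and $1\le m_v/2$. So there are at most $\sum_vm_v/2$ equations, and this is the number of floating edges. The equations are linearly dependent, since the degree equations of the men and those of the women have the same sum. Hence a non-zero solution $y$ exists. Scale it so that $\|y\|=1$ and $\langle x,y\rangle\ge0$.

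\smallskip
\emph{Taking a step.} Fix in advance an $\eta>0$ such that $\eta\lambda\sqrt M\le1$ for each of the finitely many possible pairs $(v,M)$. Replace $x$ by $x+\tau y$, where $\tau\le\eta$ is as large as possible subject to two conditions. All weights must stay in $[0,1]$, and in each current epoch the edges of $J$ that are not heavy must keep weight at most $\beta$. Note that $\tau>0$.

The quantity $\|x\|^2$ is bounded and never decreases, and a step with $\tau=\eta$ raises it by at least $\eta^2$. A step with $\tau<\eta$ makes some edge integral, or makes it heavy at some agent. Integral edges never move again, heavy edges do not move for the rest of the epoch, and there are finitely many epochs. So the process ends after finitely many steps, at an integral vector.

\smallskip
\emph{The error in one epoch.} In each step, $|\lambda\langle a,\tau y_J\rangle|\le1$ for all $a\in\Acal$. Since $\exp(s)\le1+s+s^2$ for $|s|\le1$, conditions (2) and (3) show that the new potential is at most
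\[
\Phi+\lambda^2\tau^2\,y_J^THy_J\ \le\ \Phi\cdot\exp\big(16\lambda^2\|\tau y_J\|^2\big).
\]
By (3), the step raises $\|x_J\|^2$ by exactly $\|\tau y_J\|^2$. Edges that are heavy at the start of the epoch do not move during it, and the others stay in $[0,\beta]$. The total increase of $\|x_J\|^2$ over the epoch is therefore at most $M\beta^2=W$. It follows that at the end of the epoch
\[
\Phi\le2\pi_v(M)\exp(16\lambda^2W)=(2\pi_v(M))^2 .
\]
Each $w_a$ is at most $\Phi$, and $\Acal$ is closed under negation. So over the epoch, each sum $x(D_v(e))$ changes in absolute value by at most
\begin{equation}\label{epoch}
\frac{2\ln(2\pi_v(M))}{\lambda}=8\sqrt{W\ln(2\pi_v(M))}.
\end{equation}

\emph{Summing over epochs.} Let $Q=16q_v$, so that $W=\min\{M,Q^2/M\}$. The value of $M$ at least halves from one epoch of $v$ to the next. Hence for each integer $j$ at most one epoch of $v$ has $2^{j-1}Q<M\le2^jQ$. For this epoch $W\le2^{1-|j|}Q$, and
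\[
\ln(2\pi_v(M))\le\min\big\{\ln(2n),\ \ln2+d_v\ln(2^{|j|}Q+1)\big\}=O\big((1+|j|)h_v\big).
\]
The series $\sum_{j\in\mathbb{Z}}\sqrt{(1+|j|)2^{-|j|}}$ converges, so the errors \eqref{epoch} add up to $O(\sqrt{q_vh_v})$. When $v$ has no more epochs, it has fewer than $24$ floating edges, and these contribute an error of less than $24$. All the implied constants are absolute, which proves (iii). \qed
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm1}.} Take $x$ from Lemma \ref{lem:frac}, round it to $z$ by Lemma \ref{lem:round}, and let $N=\{e:z_e=1\}$. By (ii), $N$ respects the quotas. If $e\notin N$ then $x_e<1$ by (i). Let $v\in e$ be the member given by Lemma \ref{lem:frac}. Then $|N(v)|=q_v$ by (ii), and by (iii)
\[
|N(v)\cap D_v(e)|\ge\frac{q_v}{2\alpha_v}-K\sqrt{q_vh_v}.
\]
If $\Rcal_v$ is complete and transitive, then $x$ vanishes on $\delta(v)\setminus D_v(e)$. By (i) so does $z$, and all $q_v$ members of $N(v)$ beat $e$. \qed

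\medskip
For Corollary \ref{cor1} we have $\alpha_v=1$, so it suffices that $q_v\ge K^2h_v/\varepsilon^2$ for each intransitive agent. For a large enough $K'$, this follows from the first assumption because $h_v\le\ln(2n)$, and from the second because $h_v\le(r+1)\ln(2q_v)$. All $\rho_v$ are then positive, so $N$ is stable.

\subsection{Tightness}

Consider one woman with quota $q$, and more than $q$ men who have quota $1$ and accept only her. The man in an absent pair has no partner. So in Theorem \ref{thm1} she must accept exactly $q$ men, and each remaining man must be beaten by the stated number of them.

Let her relation consist of $\alpha$ mutually incomparable regular tournaments, each on $p$ men, where $p>q$ is odd. One of them contains $s\le q/\alpha$ accepted men, each of whom beats $(p-1)/2$ others. Some rejected man in that tournament is beaten by at most $s(p-1)/(2(p-s))$ accepted men. Letting $p$ grow shows that no guarantee above $q/(2\alpha)$ is possible.

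For the second term we adapt Erd\H{o}s's argument on random tournaments \cite{Erdos}.

\begin{lemma}\label{lem:tight}
Let $n$ be sufficiently large and $\ln n\le q\le n^{1/3}$. There is a tournament on $n$ men in which, for every set $S$ of $q$ men, some man outside $S$ is beaten by at most $q/2-\frac1{10}\sqrt{q\ln n}$ members of $S$.
\end{lemma}

\begin{proof}
Put $t=\frac1{10}\sqrt{q\ln n}$ and $j=\lfloor q/2-t\rfloor$. For large $n$ we have $1\le t\le q/10$, so $j\ge0$ and $q/2-j\le2t$. Orient each pair independently and uniformly at random, and fix $S$. By the standard entropy lower bound on binomial coefficients, a given man outside $S$ is beaten by exactly $j$ members of $S$ with probability
\[
2^{-q}\binom qj\ \ge\ \frac{\exp\big(-4(q/2-j)^2/q\big)}{q+1}\ \ge\ \frac{n^{-0.16}}{q+1}.
\]
These events are independent for the $n-q$ men outside $S$. For large $n$, the probability that none of them occurs is at most $\exp(-\sqrt n)$. There are at most $n^q\le\exp(n^{1/3}\ln n)$ sets $S$, so a union bound completes the proof. \qed
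\end{proof}

\section{Results for \SMG\ and for choice functions}\label{sec:smg}

\subsection{A bounded number of seats suffices (Proof of Theorem \ref{thm2})}

By Section \ref{sec:choice} it suffices to prove part (ii). We let the men make random offers, going just far enough down their lists that each is chosen $1/\gamma$ times in expectation. This is rare enough for the women's choices to be made disjoint. It is also frequent enough that the men who stop early can all be given seats.

Let $\ell_b$ be the length of the list of man $b$, and let $t\in\prod_{b\in B}[0,\ell_b]$. If $c$ is the $i$-th woman on the list of $b$, put $\theta_{bc}=[t_b-i+1]_0^1$. If she is not on his list, put $\theta_{bc}=0$. Let $Y_c$ be a random pool that contains each man $b$ independently with probability $\theta_{bc}$, and define
\[
p_{bc}=\Pr[\,b\in\Ch_c(Y_c)\,].
\]
Then $p_{bc}\le\theta_{bc}$, and $\sum_bp_{bc}\le\gamma$ for every woman $c$.

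\begin{lemma}\label{lem:offers}
There is a vector $t$ such that every man $b$ has $\sum_cp_{bc}\le1/\gamma$, with equality if $t_b<\ell_b$.
\end{lemma}

\begin{proof}
Each $p_{bc}$ is a polynomial in the numbers $\theta_{b'c}$, and so is continuous in $t$. By Brouwer's theorem the map
\[
t_b\mapsto\Big[t_b+\frac1\gamma-\sum_cp_{bc}\Big]_0^{\ell_b}\qquad(b\in B)
\]
has a fixed point. By \eqref{clamp}, the sum $\sum_cp_{bc}$ is at most $1/\gamma$ if $t_b>0$, and at least $1/\gamma$ if $t_b<\ell_b$. If $t_b=0$ then $b$ is in no pool and the sum is $0$, so the upper bound holds in all cases. \qed
\end{proof}

Fix such a $t$, and call a pool \emph{possible} for $c$ if $Y_c$ equals it with positive probability. To make the choices disjoint we use a Hall-type theorem for hypergraphs. The \emph{fractional width} $w^*(\Fcal)$ of a family $\Fcal$ of non-empty sets is the minimum of $\sum_{F\in\Fcal}g(F)$ over all functions $g\ge0$ such that $\sum_{F\in\Fcal}g(F)\,|F\cap F'|\ge1$ for every $F'\in\Fcal$.

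\begin{theorem}[Aharoni, Berger and Meshulam {\cite[Theorem 1.5]{ABM}}]\label{thm:abm}
Let $\Fcal_1,\dots,\Fcal_m$ be families of non-empty subsets of a finite set. If $w^*(\bigcup_{i\in I}\Fcal_i)>|I|-1$ for every non-empty $I\subseteq\{1,\dots,m\}$, then there are pairwise disjoint sets $F_1\in\Fcal_1,\dots,F_m\in\Fcal_m$.
\end{theorem}

\begin{lemma}\label{lem:disjoint}
One can select a possible pool $X_c$ for each woman $c$ so that the sets of men $\Ch_c(X_c)$ are pairwise disjoint.
\end{lemma}

\begin{proof}
Let $\Fcal_c$ be the family of sets that $c$ chooses from her possible pools. If $\emptyset\in\Fcal_c$, give her a pool from which she chooses nobody. Let $I$ be a non-empty set of the other women, and let $g$ be feasible in the definition of $w^*(\bigcup_{c\in I}\Fcal_c)$. For each $c\in I$, apply the constraint on $g$ to the random set $F'=\Ch_c(Y_c)$ and take expectations. Summing over $I$ and using Lemma \ref{lem:offers} gives
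\[
|I|\ \le\ \sum_Fg(F)\sum_{b\in F}\sum_{c\in I}p_{bc}\ \le\ \sum_Fg(F)\,\frac{|F|}{\gamma}\ \le\ \sum_Fg(F).
\]
So the fractional width is at least $|I|$, and Theorem \ref{thm:abm} applies. \qed
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm2}.} Take the pools $X_c$ of Lemma \ref{lem:disjoint}, and assign the men of $\Ch_c(X_c)$ to $c$. This uses at most $\gamma$ seats per woman.

Let $B'$ be the set of men who are still single and have $t_b<\ell_b$. The weights $\gamma p_{bc}$ sum to $1$ at each $b\in B'$, and to at most $\gamma^2$ at each woman. Hence any $Z\subseteq B'$ is joined by pairs of positive weight to at least $|Z|/\gamma^2$ women. By Hall's theorem we can assign all of $B'$ along such pairs, with at most $\gamma^2$ further men per woman. The remaining men stay single. Call the resulting assignment $N$.

We claim that $X_c$ contains every suitor $b$ of $c$. If $b$ is single then $t_b=\ell_b$, so $\theta_{bc}=1$. Otherwise he is assigned to the $i$-th woman $c'$ on his list, and $c$ comes before her. Both stages use only pairs with $\theta_{bc'}>0$. Thus $t_b>i-1$, and again $\theta_{bc}=1$. In either case $b$ belongs to every possible pool of $c$, which proves the claim. Since $\Ch_c(X_c)\subseteq N(c)$, the assignment is justified. \qed

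\medskip
\noindent\textbf{Proof of Corollary \ref{cor2}.} Sufficiency is Theorem \ref{thm2}(i). Conversely, suppose that $q$ seats always suffice, and let $\Rcal\in\Kcal$. Form an instance in which every woman has the relation $\Rcal$ and all men rank the same woman $c$ first. In a stable assignment, $N(c)$ dominates the set of all men. So every relation in $\Kcal$ has a dominating set of size at most $q$. As $\Kcal$ is closed under restriction, $\gamma\le q$ on $\Kcal$. \qed

\subsection{A lower bound for choice functions (Proof of Theorem \ref{thm3})}

Let $s=\lfloor\gamma/2\rfloor$ and $M=\lfloor s^2/(4\ln s)\rfloor$, where $\gamma$ is large enough that $M\ge2s$. There are two women $c_1,c_2$ and two disjoint sets $B_1,B_2$ of $M$ men each. Every man accepts both women, and the men of $B_i$ rank $c_i$ first.

\begin{lemma}\label{lem:exp}
There are sets $F_b\subseteq B_1$ of size at most $s$, one for each $b\in B_2$, such that for every $S\subseteq B_1$ of size $s$ the set
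\[
G_S=\{b\in B_2:F_b\cap S=\emptyset\}
\]
has fewer than $s$ members.
\end{lemma}

\begin{proof}
Form each $F_b$ by $s$ uniform draws from $B_1$, with all draws independent. Fix $S\subseteq B_1$ and $S'\subseteq B_2$, both of size $s$. The probability that $S'\subseteq G_S$ is
\[
(1-s/M)^{s^2}\le\exp(-s^3/M)\le s^{-4s}.
\]
The number of pairs $(S,S')$ is at most $M^{2s}<s^{4s}$, so with positive probability none of these events occurs. \qed
\end{proof}

Fix a linear order on each of $B_1$ and $B_2$. The women choose from a pool $X$ as follows.
\begin{itemize}
\item[--] Woman $c_1$ takes the first man $b$ of $X\cap B_2$, together with $F_b\cap X$. If $X\cap B_2$ is empty she takes nobody.
\item[--] Woman $c_2$ takes the set $S$ of the first $s$ men of $X\cap B_1$, together with $G_S\cap X$. If $|X\cap B_1|<s$ she takes nobody.
\end{itemize}
Neither takes more than $2s\le\gamma$ men. Both rules pick the best available team in a strict ranking. Woman $c_1$ ranks the teams $\{b\}\cup Y$ with $Y\subseteq F_b$ first by $b$ and then by decreasing size. Woman $c_2$ ranks the teams $S\cup Y$ with $Y\subseteq G_S$ first lexicographically by $S$ and then by decreasing size. Remaining ties are broken arbitrarily. The empty team comes next, followed by all other teams.

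Let $N$ be a justified assignment with pools $X_1,X_2$, and suppose that it assigns at most $M-s$ men. Then each $B_i$ contains at least $s$ single men, and single men lie in both pools. So $c_1$ chooses some first man $b\in B_2$ from $X_1$, and $c_2$ chooses some set $S\subseteq B_1$ of size $s$ from $X_2$. We have $b\in N(c_1)$ and $S\subseteq N(c_2)$.

Man $b$ prefers $c_2$ to his partner, so $b\in X_2$. He is not assigned to $c_2$, so she does not choose him, and therefore $b\notin G_S$. Hence there is a man $b'\in F_b\cap S$. He is assigned to $c_2$ and prefers $c_1$, so $b'\in X_1$. But then $c_1$ chooses $b'$, and he is assigned to both women. This is a contradiction.

Thus $N$ assigns more than $M-s\ge M/2$ men, and one of the women receives more than $M/4=\Omega(\gamma^2/\log\gamma)$ of them. \qed

\section{An algorithm for any number of sides (Proof of Theorem \ref{thm4})}\label{sec:alg}

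Suppose that the agents leave the market one after another, and that each takes its choice among the coalitions whose members are all still present. The union of these choices is justified, since every coalition is in the pool of its first member to leave. The difficulty is that an agent who leaves late may occur in the choices of many others.

We avoid this by letting the agents choose fractionally, at rates that balance how often each agent chooses against how often it is chosen. This adapts Gale's top trading cycles procedure \cite{SS}. Balanced rates of a similar kind appear in the continuous version of that procedure by Leshno and Lo \cite{LL}. Put $\Delta=(k-1)\gamma$.

\begin{algorithm}
\caption{Balanced choice}\label{alg}
\begin{algorithmic}[1]
\STATE Give every agent a budget of $1$, and set $i=0$.
\WHILE{some agent has a positive budget}
\STATE Increase $i$ by one, and let $U_i$ be the set of agents with positive budgets.
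\STATE For $v\in U_i$ let $X_v^i=\{e\in\delta(v):e\subseteq U_i\}$ and $S_v^i=\Ch_v(X_v^i)$.
\STATE For $v\in U_i$ and $u\ne v$ let $a^i_{uv}=|S_v^i\cap\delta(u)|$, and let $a^i_{vv}=0$.
\STATE Find a probability vector $\sigma$ on $U_i$ with $\sum_{v\in U_i}a^i_{uv}\sigma_v\le\Delta\sigma_u$ for all $u\in U_i$.
\STATE Take the largest $\tau$ such that $\tau\sigma_v$ is at most the budget of $v$ for all $v\in U_i$.
\STATE For $v\in U_i$ set $y_v^i=\tau\sigma_v$, and subtract $y_v^i$ from the budget of $v$.
\ENDWHILE
\STATE Use Lemma \ref{lem:select} to select for each agent $v$ one round $i(v)$ with $v\in U_{i(v)}$.
\STATE Return $N=\bigcup_{v\in V}S_v^{i(v)}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:loop}
The loop of Algorithm \ref{alg} is well defined, has at most $|V|$ rounds, and runs in polynomial time. When it ends, $\sum_{i:\,v\in U_i}y_v^i=1$ for all $v$, and $\sum_i\sum_{v\in U_i}a^i_{uv}y_v^i\le\Delta$ for all $u$.
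\end{lemma}

\begin{proof}
The set $S_v^i$ consists of at most $\gamma$ coalitions. Each has at most $k-1$ members other than $v$, and all of these lie in $U_i$. So $a^i_{uv}=0$ for $u\notin U_i$, and $\sum_ua^i_{uv}\le\Delta$. Add non-negative diagonal entries to the matrix $(a^i_{uv})_{u,v\in U_i}$ so that every column sums to exactly $\Delta$. Dividing by $\Delta$ gives a column-stochastic matrix, and any stationary vector of it satisfies the inequalities in line 6.

Each round exhausts at least one budget, so there are at most $|V|$ rounds. The first identity holds because all budgets are spent. For the second claim, multiply the inequality for $u$ in line 6 by $\tau$ and sum over the rounds with $u\in U_i$.

A vector $\sigma$ can be found by linear programming, and its encoding length is polynomial and independent of the budgets. Scale it to an integer vector. The update in line 8 then multiplies a common denominator of the budgets by one entry of this vector. Hence all numbers keep polynomial length. \qed
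\end{proof}

The selection step is a standard rounding argument in the style of Beck and Fiala \cite{BF} and Karp et al.\ \cite{Karp}. We include a proof for completeness.

\begin{lemma}\label{lem:select}
Let $\Delta$ be a positive integer, and let $A=(A_{uj})$ be a non-negative integer matrix with column sums at most $\Delta$. Let its columns be partitioned into groups, and let $y\ge0$ be a rational vector that sums to $1$ on each group and has $(Ay)_u\le\Delta$ for all $u$. Then in polynomial time one can select one column from each group so that the selected entries of each row sum to at most $2\Delta-1$.
\end{lemma}

\begin{proof}
Call row $u$ \emph{unsafe} if $\sum_{j:y_j>0}A_{uj}\ge2\Delta$, and let $F=\{j:0<y_j<1\}$. We repeatedly change $y$ on $F$, preserving the group sums and the values $(Ay)_u$ of the unsafe rows. The support of $y$ only shrinks, so an unsafe row has been unsafe from the start and still has $(Ay)_u\le\Delta$. It therefore satisfies
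\begin{equation}\label{unsafe}
\sum_{j\in F}A_{uj}(1-y_j)\ge\Delta .
\end{equation}

Suppose that $F\ne\emptyset$. Summing \eqref{unsafe} shows that there are at most $\sum_{j\in F}(1-y_j)$ unsafe rows. Exactly $\sum_{j\in F}y_j$ groups meet $F$. So there are at most $|F|$ equations to preserve. If there are exactly $|F|$, then every column in $F$ sums to $\Delta$ over the unsafe rows. In that case the unsafe rows, restricted to $F$, add up to $\Delta$ times the sum of the group equations, and the equations are dependent. In all cases some non-zero direction on $F$ preserves them. We follow it until another coordinate becomes $0$ or $1$.

After at most one such move per column, $F$ is empty. Then $y$ selects one column per group, and by \eqref{unsafe} no row is unsafe. Each direction solves a system with small integer coefficients, so the numbers keep polynomial length as in Lemma \ref{lem:loop}. \qed
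\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm4}.} Apply Lemma \ref{lem:select} with one row for each agent $u$, and one column $(v,i)$ with entries $a^i_{uv}$ for each round $i$ and each $v\in U_i$. Group the columns by $v$. By Lemma \ref{lem:loop} the vector $(y_v^i)$ satisfies the hypotheses, and we obtain the rounds $i(v)$.

An agent $u$ occurs in at most $\gamma$ coalitions of its own set $S_u^{i(u)}$. It occurs at most $2\Delta-1$ times in total in the sets of the other agents. Hence
\[
|N(u)|\le\gamma+2\Delta-1=(2k-1)\gamma-1 .
\]

To see that $N$ is justified, take the pools $X_v=X_v^{i(v)}$. By construction $\Ch_v(X_v)\subseteq N$. Given a coalition $e$, let $v$ be a member of $e$ with the smallest $i(v)$. Every $u\in e$ lies in $U_{i(u)}\subseteq U_{i(v)}$, and so $e\in X_v$. The algorithm makes at most $|V|^2$ oracle calls and runs in polynomial time. The statement for relations follows from Section \ref{sec:choice}. \qed

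\end{document}
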